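# The Exact Work Exponent of Deterministic Multilevel Descent with Expensive Simulations and a Fixed Number of Design Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much simulation work a deterministic algorithm needs to compute an $\varepsilon$-stationary design that is, up to $\varepsilon$, no worse than the starting design. The objective is a nonconvex function of a fixed number $n\ge2$ of parameters in a box. Its $l$-th discretization has error $O(2^{-l})$ in $C^r$, $r\ge2$, and costs $2^{pl}$ per evaluation. Only evaluations are charged. For $1/(r-1)<p<(n-1)/r$, the optimal worst-case work is, up to constant factors, $\varepsilon^{-p-\kappa}$ with

$$\kappa=\frac{(n-p(r-1))\,(n-1-rp)}{(n-1)^2+r\,(n-p(r-1))}.$$

For all other $p>1/(r-1)$ it is of order $\varepsilon^{-p}$, up to a power of a logarithm if $rp=n-1$. The upper bounds are attained by an $\ell_1$ penalty method that admits nonlinear design constraints and does not know the error constant.

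We also show that nested iteration, which never returns to a coarser mesh, can achieve work $O(\varepsilon^{-p})$ if $p>n/(r-1)$. If $p<n/(r-1)$, it needs polynomially more, whatever optimizer and stopping criterion it uses.

**Keywords:** multilevel optimization; inexact evaluations; oracle complexity; nested iteration; shape optimization

**AMS Subject Classification:** 90C60; 90C26; 65K05; 49Q10

## 1. Introduction

An engineer who can simulate a component will ask how many simulations it takes to optimize it. Coarse meshes are cheap and should do most of the work, but they may lead to designs that a finer mesh rejects. This paper determines how much they can save in the worst case.

Our starting point is the work of Hess and Ulbrich [6]. Eliminating the state from a PDE constrained problem with finitely many design parameters leaves

$$\min\ j(u)\quad\text{s.t.}\quad w(u)\le0,\quad u\in U=[0,1]^n,$$

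where we have scaled the bounds on the parameters to the unit cube. The constraints are continuously differentiable and known exactly. As in [6], progress is measured by the $\ell_1$ penalty function

$$P=j+\pi,\qquad \pi(u)=\rho\sum_i\max\{0,w_i(u)\},$$

with a fixed $\rho>0$. Given a starting design $u^0$, we call $u\in U$ an *$\varepsilon$-solution* if

$$P'(u;v-u)\ge-\varepsilon|v-u|\quad\forall v\in U,\qquad P(u)\le P(u^0)+\varepsilon. \tag{1}$$

The second condition excludes stationary designs that are worse than the initial one.

Fix integers $n,r\ge2$ and a number $p>0$. Let $\|\cdot\|_r$ be the largest supremum norm on $U$ of a partial derivative of order at most $r$. The objective is accessible through a *hierarchy* $j_0=0,j_1,j_2,\dots$ of $C^r$ functions with

$$\|j-j_l\|_r\le c\,2^{-l},\qquad l\ge0. \tag{2}$$

A *query* $(u,l)$ with $l\ge1$ returns the value and the derivatives of $j_l$ at $u$, and has *price* $2^{pl}$. The *work* of an algorithm is the sum of the prices it pays. All other computations are free. One simulation of accuracy $\varepsilon$ thus costs about $\varepsilon^{-p}$. Section 5 derives (2) for Galerkin methods.

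Let $W(\varepsilon)$ be the least worst-case work with which a deterministic algorithm finds an $\varepsilon$-solution for all hierarchies with $c=1$, all $\pi$ and all $u^0$. Throughout, we put

$$m=n-1,\qquad q=p(r-1),\qquad 
\kappa=\begin{cases}\dfrac{(n-q)(m-rp)}{m^2+r(n-q)}&\text{if } rp<m,\\[2mm] 0&\text{otherwise.}\end{cases} \tag{3}$$

Unless stated otherwise, constants $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $n,r,p$, and $\varepsilon$ is sufficiently small.

Multilevel optimization methods were developed by Nash [10] and by Gratton, Sartenaer, and Toint [5], among others. The nonconvex complexity bounds in [5] and in Calandra et al. [3] have the order of the corresponding single-level bounds. Savings in total work are proved by Weissmann, Wilson, and Zech [16] for contractive iterations, and by Paing and Jacot [12] for convex problems. De Montbrun and Gerchinovitz [9] treat certified global optimization with priced accuracy.

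For exact evaluations in fixed dimension, the complexity of finding stationary points was studied by Vavasis [15], Bubeck and Mikulincer [2], and Hollender and Zampetakis [7]. Ou, Paudice, and Wang [11] show that the deterministic exponent on the cube is $2(n-1)/(n+1)$ for Lipschitz gradients and $n\ge4$. Sun and Bao [13] obtain $3(n-1)/(2(n+2))$ for Lipschitz Hessians and $n\ge3$. These results require only the first condition in (1), and they charge all queries equally.

Our main result, Theorem 3.4, is that

$$W(\varepsilon)\asymp\varepsilon^{-p-\kappa}\qquad\text{if } q>1 \text{ and } rp\ne m,$$

with a logarithmic gap if $rp=m$. So optimization costs $\varepsilon^{-\kappa}$ accurate simulations. As $q\downarrow1$, the exponent $p+\kappa$ tends to the exponents of [11] and [13] in their respective ranges. As $n\to\infty$, we have $\kappa\to1$.

Hess and Ulbrich solve one discretized problem after another, and conclude by suggesting that better rules for leaving a mesh could reduce the cost. Theorem 4.2 bounds what any such rule can achieve. When $\max\{1/(r-1),m/r\}<p<n/(r-1)$, the work of a bounded number of accurate simulations suffices, but every deterministic nested iteration needs polynomially more.

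Our algorithm combines the cut-and-flow idea of [2], whose discrete ancestor is [8], with multilevel interpolation as in Teckentrup et al. [14]. Summing costs geometrically over shrinking boxes also appears in [11]. Hiding a descending path, and extending it in response to the queries, is the method of [15, 11, 13]. The new ingredient in the lower bound is a chain of fractal trees whose shape is cheap to see, but whose direction of descent is expensive to see.

Section 2 presents the algorithm and its work bound. Section 3 proves the matching lower bound, and Section 4 treats nested iterations. Section 5 applies the results to shape optimization, and Section 6 lists open questions.

## 2. A Multilevel $\ell_1$ Penalty Algorithm

In this section $q>1$. We replace $P$ by a surrogate that is assembled only where it is needed. Descent on the surrogate alternates with cuts, which limit the length of the descent path.

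### 2.1. Statement of the Algorithm

For $0<d\le1$, divide $U$ into congruent cubes with side between $d/2$ and $d$. Interpolate $f$ on each cube by a tensor product polynomial of degree $r-1$. Blend these polynomials with a smooth partition of unity at scale $d$, and call the result $I_df$. The usual interpolation estimates [1] and the product rule give

$$\|f-I_df\|_s\lesssim d^{\,r-s}\|f\|_r,\qquad 0\le s\le r. \tag{4}$$

On a ball of radius $d$, the function $I_df$ is determined by at most $C$ values of $f$.

Put $\omega=\varepsilon^{\kappa/(n-q)}$ if $rp<m$, and $\omega=1$ otherwise. Let $\Lambda=\omega^{-m}$. By (3),

$$\varepsilon^{-p}\omega^{q-n}=\varepsilon^{-p-\kappa},\qquad\text{and}\qquad(\varepsilon\Lambda)^{-m/r}=\varepsilon^{-p-\kappa}\ \text{ if } rp<m. \tag{5}$$

Fix $\eta>0$ with $1+\eta<q$ and, if $rp<m$, with $(1-\eta)n>q$. Define

$$L=\lceil\log_2(1/\varepsilon)\rceil,\qquad l_*=L-(r-1)\log_2(1/\omega),\qquad d_l^{\,r-1}=2^{\,l-L-\eta|l-l_*|}$$

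for $1\le l\le L$, and let $\sigma=\min_l d_l$. The surrogate is

$$M=\pi+\sum_{l=1}^Le_l,\qquad e_l=I_{d_l}(j_l-j_{l-1}).$$

Values of the $j_l$ are queried when first needed and are then stored.

To cut a box with longest side $b$, we use a cheaper model with a tolerance $\theta\in(0,1]$:

$$\widetilde M=\pi+\sum_{d_l\ge b}e_l+\sum_{d_l<b}I_{s_l}e_l,\qquad s_l^{\,r}=\min\{1,\ \theta\varepsilon\Lambda b\,2^l\tau_l/S\}.$$

Here $\tau_l=2^{l(rp-m)/(r+m)}$ and $S=\sum_{l=1}^L\tau_l$. We write $\partial_UB$ for the boundary of a box $B$ relative to $U$, so that $\partial_UU=\emptyset$.

**Algorithm 1** (Multilevel cut and descent)

1. *Initialization.* Set $u\leftarrow u^0$, $B\leftarrow U$, $\theta\leftarrow1$.
2. *Cut.* Let $E$ be the cross-section of $B$ that bisects a longest side, of length $b$. Compute a minimizer $v$ of $\widetilde M$ on $E$. If $M(v)<M(u)$, set $u\leftarrow v$.
3. *Descent.* Repeat the following $\lceil\Lambda b/\sigma\rceil$ times.
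   - Compute a minimizer $v$ of $M(v)+\varepsilon|v-u|$ subject to $v\in B$ and $|v-u|\le\sigma$.
   - If $v\in\partial_UB$, go to Step 5.
   - If $|v-u|<\sigma$, stop and return $v$. Otherwise set $u\leftarrow v$.
4. *Successful stage.* Replace $B$ by a closed half, bounded by $E$, that contains $u$. Go to Step 2.
5. *Failed stage.* Set $\theta\leftarrow\theta/2$ and $B\leftarrow U$. Go to Step 2.

The algorithm uses only function values. As in [6], it never uses the constant $c$, and instead tightens a tolerance after a failure. Every descent step may call on every level.

### 2.2. The Surrogate Subproblems

**Lemma 2.1.** *We have $\|M-P\|_1\lesssim c\varepsilon$ and $\|\widetilde M-M\|_0\le C_0c\,\theta\varepsilon\Lambda b$.*

*Proof.* By (2) and (4),

$$\|M-P\|_1\lesssim c2^{-L}+c\sum_l2^{-l}d_l^{\,r-1}\lesssim c\varepsilon.$$

Moreover $\|e_l\|_r\lesssim c2^{-l}$. Hence $\|\widetilde M-M\|_0\lesssim c\sum_l2^{-l}s_l^r\le c\theta\varepsilon\Lambda b$. ∎

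**Lemma 2.2.** *We have $\sum_{l=1}^L2^{pl}\min\{d_l^{-n},\Lambda/d_l\}\lesssim\varepsilon^{-p-\kappa}$.*

*Proof.* Put $i=|l-l_*|/(r-1)$. For $l\le l_*$,

$$2^{pl}\Lambda/d_l=2^{pl_*}\omega^{-n}\,2^{-(q-1-\eta)i}.$$

Levels $l>l_*$ occur only if $rp<m$, and for them

$$2^{pl}d_l^{-n}=2^{pl_*}\omega^{-n}\,2^{-((1-\eta)n-q)i}.$$

Both expressions decay geometrically in $i$. Since $2^{pl_*}\asymp\varepsilon^{-p}\omega^q$, the claim follows from (5). ∎

### 2.3. Convergence and Work

**Theorem 2.3.** *Let $q>1$ and let (2) hold. Then Algorithm 1 stops with a $(1+Cc)\varepsilon$-solution. Its work is at most $C(c)\,\varepsilon^{-p-\kappa}$ if $rp\neq m$, and at most $C(c)\,\varepsilon^{-p}\log^{1+p}(1/\varepsilon)$ if $rp=m$. The constants do not depend on $w$ or $\rho$.*

*Proof.* Suppose that the algorithm returns $v$. Then $v\notin\partial_UB$ and $|v-u|<\sigma$, so $v$ is a local minimizer of $M+\varepsilon|\cdot-u|$ on $U$. Thus $M'(v;x-v)\ge-\varepsilon|x-v|$ for all $x\in U$. Also $M(v)\le M(u^0)$. By Lemma 2.1, $v$ is a $(1+Cc)\varepsilon$-solution.

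Call the sequence of stages with one value of $\theta$ a *pass*. A stage with $\operatorname{diam}B<\sigma$ either stops or fails. Hence every pass is finite, and $b\gtrsim\sigma$ in all its stages.

We claim that a pass with $2C_0c\theta<1$ cannot fail. We show by induction that

$$M(u)<M(x)\qquad\forall x\in\partial_UB. \tag{6}$$

This is vacuous for $B=U$. Steps 2 and 3 do not increase $M(u)$, so they preserve (6), and (6) rules out $v\in\partial_UB$ in Step 3. After Step 2, Lemma 2.1 gives

$$M(u)\le\min_EM+2C_0c\theta\varepsilon\Lambda b.$$

Every completed descent step lowers $M(u)$ by at least $\varepsilon\sigma$. After Step 3 we therefore have $M(u)<\min_EM$. The relative boundary of the new box lies in $\partial_UB\cup E$, so (6) persists. Consequently, the algorithm stops after $O(\log(2+c))$ passes, and always $\theta\gtrsim1/(1+c)$.

It remains to bound the work of one pass. Its side lengths $b$ sum to at most $2n$. All its iterates and trial points thus lie on a polygon of length $\lesssim\Lambda$. Apart from the terms $I_{s_l}e_l$, the function $e_l$ is needed only within distance $\sqrt n\,d_l$ of this polygon. That part of $U$ is covered by $\lesssim\min\{d_l^{-n},\Lambda/d_l\}$ balls of radius $d_l$, so Lemma 2.2 bounds the resulting work.

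To form $I_{s_l}e_l$ on $E$ costs $\lesssim2^{pl}(1+(b/s_l)^m)$. This is required only when $d_l<b$, which happens in $\lesssim1/d_l$ stages. Lemma 2.2 therefore also covers the summands $1$ and the cases with $s_l=1$. Since $2^{l(p-m/r)}=\tau_l^{1+m/r}$, the remaining terms of a stage sum to at most

$$b^{\,m(1-1/r)}\,(\theta\varepsilon\Lambda)^{-m/r}\,S^{1+m/r}.$$

The first factor has a bounded sum over the stages. If $rp<m$, then $S\lesssim1$ and (5) applies. If $rp>m$, then $\Lambda=1$ and $S^{1+m/r}\asymp\varepsilon^{m/r-p}$. If $rp=m$, then $\Lambda=1$ and $S=L$. This gives the stated bounds. ∎

## 3. A Matching Lower Bound

In Sections 3.1–3.3 we assume $q>1$ and $rp<m$. It follows that $m\ge2$ and $q<m$. We take $\pi=0$.

The hard objective is a plateau containing a branched trench of width about $h$ and depth about $\varepsilon\Lambda$. The trench passes through up to $\omega^{-n}$ *rooms* of diameter about $\omega$. Finding the exit of a room costs about $\varepsilon^{-p}\omega^q$, while intercepting the trench by a cut costs about $h^{-m}$. By (5), the two strategies are equally expensive.

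Change $\omega$ by a factor of at most two so that $1/\omega$ is a power of two, and keep $\Lambda=\omega^{-m}$. Choose a power of two $h$ with

$$C_h\varepsilon\Lambda\le h^r<2^rC_h\varepsilon\Lambda,$$

where $C_h$ is a large constant fixed below. Put $N=\omega/h$ and $R=\varepsilon^{-p}\omega^q$. By (5),

$$h^{-m}\asymp\varepsilon^{-p-\kappa},\qquad R\asymp\omega N^m. \tag{7}$$

Eliminating $\varepsilon$ gives $\omega\asymp h^{s/(s+1+pn)}$, where $s=m-rp\in(0,m-1)$. This exponent lies strictly between $0$ and $(m-1)/m$. Hence $N\to\infty$, and we can fix $k\in(q,m)$ so close to $m$ that

$$R\le N^k,\qquad h^{-1}=o(N^m). \tag{8}$$

We call $x_n$ the *height* and the other coordinates *lateral*. The *grid* is $h\mathbb Z^n$. Distances in this section refer to the maximum norm.

### 3.1. Trenches

**Lemma 3.1.** *Let $A\ge2$ and $\Delta\ge8\varepsilon(1+nAh)$. Let $T$ be a tree of grid edges in $U$ at distance at least $h$ from $\partial U$. Let $V:T\to[-\Delta/8,\Delta/8]$ be affine on each edge, with slopes at most $A\varepsilon$ in modulus. There is a smooth function $F=F[T,V]$ with $\|F\|_r\le C(A)\Delta h^{-r}$ and the following properties.*

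*(i) Near a point $x$, the function $F$ depends only on the edges with an endpoint within distance $h$ of $x$, and on $V$ on these edges.*

*(ii) Let $g$ be smooth, with $|g|\le\Delta/8$ and second partial derivatives bounded by $\varepsilon/(2nh)$. Suppose that along every edge, $V+g$ decreases at rate at least $2\varepsilon$ in the direction that leads to a vertex $a$. If $u^0$ is a vertex of $T$, then every $\varepsilon$-solution for $j=F+g$ lies within distance $h/2$ of $a$.*

*Proof.* Fix a small $\xi\le1/25$, depending on $A$ and $n$. Let $\Omega$ be the $3\xi h$-neighbourhood of $T$. Let $\Phi$ be the convolution of $1-\mathbf 1_\Omega$ with a smooth probability density supported in $[-\xi h,\xi h]^n$, obtained by scaling a fixed one.

An *arm* of a vertex $z$ is a unit vector $v$ for which $[z,z+hv]$ is an edge. Let $s_v$ be the slope of $V$ in that direction. For each coordinate $i$, consider the continuous function of $x_i-z_i$ that vanishes at $0$ and has the slopes of $V$ on the arms parallel to this axis. It is piecewise linear if there are two such arms. We take it to be linear if there is one, and zero if there is none. Mollify it with an even kernel of radius $\xi h$. Let $\psi_z$ be $V(z)$ plus the sum of these $n$ functions.

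Take a smooth tensor product partition of unity $(\chi_z)$ on the grid, with $\chi_z=1$ within distance $h/4$ of $z$ and $\chi_z=0$ beyond distance $3h/4$. Define

$$\psi=\sum_{z\text{ vertex of }T}\chi_z\psi_z,\qquad F=\Delta\Phi+\psi.$$

The norm bound and (i) follow from the construction.

For (ii), note that $|\psi+g|\le3\Delta/8$ and $\Phi(u^0)=0$. By the second condition in (1), an $\varepsilon$-solution $x$ has $\Phi(x)<1$. So $x$ lies within $4\xi h$ of an edge. In particular it is interior to $U$, and $|\nabla j(x)|\le\varepsilon$.

Let $z$ be the nearer endpoint of that edge, and suppose that $z\ne a$. Let $v_0$ be the arm of $z$ that leads to $a$. Then $s_v+\partial_vg(z)$ is at most $-2\varepsilon$ for $v=v_0$ and at least $2\varepsilon$ for all other arms. Also $|\partial_vg(x)-\partial_vg(z)|\le\varepsilon/4$.

*Case 1: $(x-z)\cdot v\ge h/5$ for the arm $v$ along that edge.* The convolution at $x$ sees only a straight tube, so $\partial_v\Phi(x)=0$. Only $\psi_z$ and $\psi_{z+hv}$ contribute to $\psi$. Both have derivative $s_v$ in direction $v$, and they differ by $O(\xi A\varepsilon h)$. Hence $|\partial_v\psi(x)-s_v|\le\varepsilon/4$ for small $\xi$, and $|\partial_vj(x)|\ge3\varepsilon/2$.

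In the remaining cases $x$ lies within $h/5$ of $z$. Then $\psi=\psi_z$ near $x$, and the convolution sees only the central cube at $z$ and the tubes along the arms of $z$.

*Case 2: $(x-z)\cdot v>\xi h$ for an arm $v\ne v_0$.* In the convolution window, $\mathbf 1_\Omega$ is nonincreasing in direction $v$. Thus $\partial_v\Phi(x)\ge0$. Since $\partial_v\psi(x)=s_v$, we get $\partial_vj(x)\ge7\varepsilon/4$.

*Case 3: there is no such arm.* In the window, $\Omega$ coincides with the union of the central cube and the tube along $v_0$. Thus $\partial_{v_0}\Phi(x)\le0$. The derivative $\partial_{v_0}\psi(x)$ equals $s_{v_0}$ or, if $-v_0$ is an arm, lies between $s_{v_0}$ and $-s_{-v_0}$. In either event $\partial_{v_0}j(x)\le-7\varepsilon/4$.

Each case contradicts $|\nabla j(x)|\le\varepsilon$. Hence $z=a$. ∎

### 3.2. Rooms

Let $\mu=2^{m/k}>2$. Starting from a large integer constant $b_0$, define $b_{i+1}=\lceil\mu b_i\rceil$. Let $J$ be maximal with $b_0+\dots+b_{J-1}\le N/16$. Then $b_i\asymp\mu^i$ and $2^{mJ}\asymp N^k$.

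A *room* is the following binary tree $K$, which lies in the horizontal hyperplane through its root $y\in h\mathbb Z^n$. A node $z$ of generation $i\in\{0,\dots,mJ-1\}$ has the two children

$$z^\pm=z\pm\ell_zv_z,\qquad \ell_z=h\,b_{J-1-\lfloor i/m\rfloor},$$

where $v_z$ is the coordinate vector with index $1+(i\bmod m)$. The segment $[z^-,z^+]$ is the *bar* of $z$. Let $K_z$ consist of $z$ and the bars of $z$ and its descendants, and put $K=K_y$. The lateral coordinates of a uniformly random leaf are independent, and each is uniform on $2^J$ values.

**Lemma 3.2.** *For every inner node $z$ there is a smooth function $G_z$ on $\mathbb R^n$ that equals $(x-z)\cdot v_z$ on the bar of $z$, equals $\pm\ell_z$ on $K_{z^\pm}$, and vanishes on the rest of $K$. It is supported within distance $\ell_z$ of $K_z$, and its derivatives of order $s\le r$ are $O(\ell_z^{1-s})$, uniformly in $b_0$. Moreover, $\partial_nG_z=0$ unless $\ell_z/2\le|x_n-y_n|\le\ell_z$.*

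*Proof.* Put $\tau=1-1/(\mu-1)>0$. Since $\sum_{i'<i}b_{i'}\le b_i/(\mu-1)$, we have $\pm(x-z)\cdot v_z\ge\tau\ell_z$ on $K_{z^\pm}$. Since $m\ge2$, the bar of the parent of $z$ lies in the hyperplane $(x-z)\cdot v_z=0$.

Applying these two facts to $z$ and its ancestors shows that $K_{z^+}$, $K_{z^-}$ and $K\setminus K_z$ have mutual distances at least $\tau\ell_z$. Now apply this separation to the parent and the children of $z$, and put $\ell'=\tau\ell_z/(2\mu+2)$. Every point of $K$ within distance $\ell'$ of the bar of $z$ then lies on the bar of $z$, of its parent, or of a child.

Let $\chi$ and $\chi_\pm$ be smooth cutoffs in the lateral variables, equal to $1$ on the bar of $z$ and on $K_{z^\pm}$, respectively, and vanishing at distance $\ell'$ from these sets. The function

$$\chi(x)\,(x-z)\cdot v_z+(1-\chi(x))\,\ell_z\,(\chi_+(x)-\chi_-(x))$$

has the required values on $K$. Multiply it by a cutoff in $x_n$ that equals $1$ for $|x_n-y_n|\le\ell_z/2$ and $0$ for $|x_n-y_n|\ge\ell_z$. ∎

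The *guide* to a leaf $a$ is

$$g_a=-4\varepsilon\sum_z\pm G_z.$$

The sum runs over the proper ancestors $z$ of $a$, with the sign for which $a\in K_{z^\pm}$.

Suppose that $V$ increases on $K$ at rate $2\varepsilon$ away from the root. Then the slope of $V+g_a$ away from the root is $-2\varepsilon$ on the path to $a$, and $2\varepsilon$ or $6\varepsilon$ elsewhere. Thus $V+g_a$ decreases towards $a$ at rate at least $2\varepsilon$ on all of $K$.

At any height, at most $m$ terms contribute to $\partial_ng_a$. For a suitable constant $A$ we therefore have

$$|g_a|\lesssim\varepsilon\omega,\qquad|\partial_ng_a|\le(A-2)\varepsilon. \tag{9}$$

The second derivatives of $g_a$ are $O(\varepsilon/(b_0h))$. We fix $b_0$ so that they are at most $\varepsilon/(2nh)$.

The terms with $\ell_z\ge\delta$ have total $C^r$ norm at most $C_1\varepsilon\delta^{1-r}$. Define $\delta_l$ by $C_1\varepsilon\delta_l^{1-r}=2^{-l}$, and let $g_{a,l}$ consist of the terms with $\ell_z<\delta_l$. Then

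$$\|g_a-g_{a,l}\|_r\le2^{-l}. \tag{10}$$

Coarse levels will thus see only the last turns on the way to $a$.

We say that a query $(x,l)$ *exposes* $a$ if $x$ lies in the support of a term of $g_{a,l}$. For a fixed room and a uniformly random leaf,

$$\Pr[(x,l)\text{ exposes }a]\lesssim\min\{1,\delta_l/\omega\}^k\le(\delta_l/\omega)^q\lesssim2^{pl}/R. \tag{11}$$

To see the first inequality, consider the first generation with $\ell_z<\delta_l$. If there is none, no leaf is exposed. If it is that of the root, then $\delta_l\gtrsim\omega$. Otherwise it has $\gtrsim(\omega/\delta_l)^k$ nodes, at mutual distances $\gtrsim\delta_l$. An exposed leaf descends from one of the $O(1)$ such nodes within distance $C\delta_l$ of $x$.

### 3.3. The Adversary

**Geometry.** Divide $[0,1]^m\times[1/4,3/4]$ into *cells* of side $\omega$. They form $\omega^{-m}$ vertical *columns* of $1/(2\omega)$ cells each. The *core* of a cell consists of the grid points within $\omega/8$ of its centre. A room rooted in the core, together with the supports of its guides, stays within $\omega/4$ of the centre.

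The trench visits a sequence of distinct columns, alternately upwards and downwards. The *entry band* of a cell consists of the grid heights that precede its centre by a distance in $[5\omega/16,7\omega/16]$. The two *hubs* are the sets of grid heights in $[1/16,3/16]$ and in $[13/16,15/16]$.

The *link* from a leaf $a$ to a root $y$ via height $t$ first moves vertically to height $t$. It then changes the lateral coordinates to those of $y$, one at a time in their natural order. Finally it moves vertically to $y$.

A random *escape* of $a$ is such a link without its last vertical segment. Here $t$ is uniform in the hub ahead, and, independently, $y$ is uniform in the union of all cores.

**Bookkeeping.** A query *marks* the at most $3^n$ grid points within distance $h$ of it. When a link via a hub is built, its vertices with heights outside $[1/4,3/4]$ are marked too.

To *open* a room means to add to the trench those of its root-to-leaf paths that contain no mark at that time. The other leaves are *pruned*.

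Fix a small constant $\beta>0$. We use three notions.

- A cell is *fresh* if the queries located in it so far have total price at most $\beta R$.
- The *risk* of an open room is the probability that a uniform leaf of $K$ is pruned, has been exposed, or has a mark on its random escape.
- For the *load* of a column, take a uniform root $y$ in the core of one of its cells, and a uniform leaf $a$ of the room at $y$. The load is the expected number of marks on the vertical lines through $y$ and $a$, and on the lateral segments of an upward and a downward escape of $a$. It does not depend on the cell.

**Lemma 3.3.** *The following hold, with constants independent of $\beta$.*

*(i) A new mark raises each load by $O(N^{-m})$, and the average load by $O(h^m)$.*

*(ii) A query at level $l$ raises the risk of an open room by $O(2^{pl}/R)$.*

*(iii) Take a fresh cell in a column of load at most $\beta$. A room opened at a uniform point of its core has expected risk $O(\beta)$.*

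*Proof.* On each line or segment in the definitions of risk and load, $m$ coordinates are constant and are independent random variables. If each of them takes every value with probability at most $\lambda$, then the line contains a given point with probability at most $\lambda^m$.

In (i), we have $\lambda\lesssim1/N$ for a fixed column, and $\lambda\lesssim h$ for a uniformly random column.

In (ii), the root is fixed and $\lambda\lesssim2^{-J}$. Hence $\lambda^m\lesssim N^{-k}\le1/R$ by (8). Exposure is bounded by (11).

In (iii), only queries in the cell can prune or expose a leaf. There are at most $\beta R$ of them. A root-to-leaf path has $O(N)$ vertices, and the root is uniform on $\gtrsim N^n$ points. So the path contains a given mark with probability $O(N^{-m})$, and pruning contributes $O(\beta)$. Exposure contributes $O(\beta)$ by (11). Marks on the escape contribute at most the load. ∎

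**Strategy.** The adversary maintains a tree $T$ of rooms and links, and a function $V$ on it. In rooms, $V$ increases at rate $2\varepsilon$ away from the root. Along links it decreases at rate $A\varepsilon$.

The first room is opened in the lowest cell of some column, which is traversed upwards. Its root is $u^0$, and $V(u^0)=0$. Every room except the latest is *closed* and has a chosen exit leaf $a$. A query $(x,l)$ is answered with the value and derivatives at $x$ of

$$F[T,V]+\sum_{\text{closed rooms}}g_{a,l}. \tag{12}$$

Each column contributes length $O(1)$ to a path in $T$ starting at $u^0$. Hence $|V|\lesssim\varepsilon\Lambda$. We take $\Delta=C\varepsilon\Lambda$ large enough for the size conditions of Lemma 3.1, and then $C_h$ so large that $\|F\|_r\le1/2$.

Rooms will always be opened with risk at most $1/4$. Suppose that a query arrives which takes the total price of the arrivals since the last opening above $\beta R$. Call it *pending*. Without this query, the risk is at most $1/4+O(\beta)\le1/2$ by Lemma 3.3(ii).

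Before answering, the adversary closes the current room and opens a new one. The exit must not be pruned or exposed, and the link must avoid all marks. For these two requirements the pending query is ignored. It is counted for freshness, for loads, and for the pruning and risk of the new room.

*Move within the column.* Suppose that the current column has load at most $\beta$ and a fresh cell ahead. Take the first such cell. Choose independently and uniformly a leaf $a$ of the current room, a height $t$ in the entry band of the cell, and a root $y$ in its core.

With probability at least $1/2$, the leaf is neither pruned nor exposed and the first segment of the link is unmarked. Indeed, this segment is part of every escape of $a$.

The other segments can meet only marks of queries in the fresh cell. As in the proof of Lemma 3.3(ii), they do so with probability $O(\beta RN^{-k})=O(\beta)$. By Lemma 3.3(iii) and Markov's inequality, the new risk exceeds $1/4$ with probability $O(\beta)$. For small $\beta$, some choice therefore meets all requirements.

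*Move to another column.* Otherwise the adversary leaves the column. Call a column *available* if it is unvisited, has load at most $\beta/2$, and contains a fresh cell. Assume for the moment that at least nine tenths of all columns are available.

Choose a uniform leaf and a random escape. With probability at least $2/5$, the leaf is neither pruned nor exposed, the escape is unmarked, and it ends above or below an available column. Complete the link to a root in the first fresh cell of that column, choosing its height uniformly in the core.

Conditional only on the column, this root is uniform in the core. The last segment therefore meets a mark with probability at most $\beta/2$, and the new risk exceeds $1/4$ with probability $O(\beta)$. Again a suitable choice exists. The marks of the new link lie behind the new room and do not affect its risk. We now fix $\beta$.

Both moves keep $T$ a tree. Within a column, rooms and lateral link segments occupy successive heights. Outside $[1/4,3/4]$, earlier links are avoided because they are marked.

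**Available columns.** We now justify the assumption, provided that the total price, including the pending query, is at most $\gamma h^{-m}$ for a small constant $\gamma$. A column is left for one of two reasons.

In the first case, its load has risen from at most $\beta/2$ to more than $\beta$. The entering link contributes $O(h^{-1}N^{-m})=o(1)$ by (8). By Lemma 3.3(i), $\gtrsim\beta N^m$ queries arrived during the visit.

In the second case, no fresh cell remains ahead. Then each cell of the column either is not fresh, or held a room during whose open period queries of total price above $\beta R$ arrived. These amounts sum to at least $\beta R/(2\omega)\asymp\beta N^m$.

Each query is counted at most twice, once by its location and once by its time of arrival. So at most $O(\gamma/\beta)\,\omega^{-m}$ columns have been visited. The same bound holds for the number of columns without a fresh cell.

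By (8), the number of marks is at most

$$3^n\gamma h^{-m}+O(h^{-1}\omega^{-m})=(3^n\gamma+o(1))\,h^{-m}.$$

The average load is thus $O(\gamma)+o(1)$. By Markov's inequality, nine tenths of the columns are available once $\gamma$ is small enough.

**Consistency.** After any answer, the open room has risk at most $1/2$. It therefore has a leaf $a^*$ that is not pruned, exposed or marked. Declare $a^*$ to be its exit, and define

$$j=F[T,V]+\sum_{\text{rooms}}g_a,\qquad j_l=F[T,V]+\sum_{\text{rooms}}g_{a,l}\quad(l\ge1). \tag{13}$$

The guides of different rooms have disjoint supports, and $\|g_a\|_r\lesssim\varepsilon h^{1-r}=o(1)$. Together with (10), this shows that (2) holds with $c=1$.

The hierarchy (13) reproduces all answers (12) given so far. Edges added after a query was answered have no endpoint marked by it, so Lemma 3.1(i) applies. Exits chosen after that answer were not exposed by the query.

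Finally, $V+\sum g_a$ decreases towards $a^*$ at rate at least $2\varepsilon$ on all of $T$. In rooms, this is the property of the guides shown above. On vertical link segments it follows from (9), and lateral link segments avoid the supports of all guides.

By Lemma 3.1(ii), every $\varepsilon$-solution lies within $h/2$ of the unmarked point $a^*$. Hence *no point queried so far is an $\varepsilon$-solution of (13).*

### 3.4. The Complexity Result

**Theorem 3.4.** *Let $n,r\ge2$ be integers and $p>1/(r-1)$. Let $W(\varepsilon)$ be the deterministic worst-case work needed to satisfy both conditions in (1), and let $\kappa$ be given by (3). As $\varepsilon\to0$,*

$$W(\varepsilon)\asymp\varepsilon^{-p-\kappa}\qquad\text{if } rp\ne n-1.$$

*If $rp=n-1$, then $\varepsilon^{-p}\lesssim W(\varepsilon)\lesssim\varepsilon^{-p}\log^{1+p}(1/\varepsilon)$. The upper bounds use only function values. The lower bounds hold for $\pi=0$, even if queries return derivatives of all orders.*

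*Proof.* The upper bounds follow from Theorem 2.3, applied with $\varepsilon/(1+C)$.

For the bound $W\gtrsim\varepsilon^{-p}$, take $j=\pm2\varepsilon u_1$. Let $j_l=0$ if $2^{-l}\ge2\varepsilon$, and $j_l=j$ otherwise. The two problems have no common $\varepsilon$-solution, and distinguishing them costs at least $(2\varepsilon)^{-p}$.

Now let $rp<m$, and suppose that a correct algorithm always has work at most $\gamma h^{-m}-2^p$. Run it against the adversary. After every answer, the history is consistent with an admissible hierarchy. The algorithm therefore respects its work bound and eventually stops.

Submit its output as one more query at level $1$. The resulting instance (13) produces the same run, but the output is not an $\varepsilon$-solution. This contradiction and (7) give $W(\varepsilon)\gtrsim h^{-m}\asymp\varepsilon^{-p-\kappa}$. ∎

## 4. Nested Iterations

Call an algorithm *nested* if the levels of its queries never decrease. It may retain all earlier information, and use any optimizer and any rule for changing levels. This covers the mesh strategy of [6] with each of its three stopping criteria. Let $W_{\rm nest}(\varepsilon)$ be the analogue of $W(\varepsilon)$ for deterministic nested algorithms.

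We hide a small problem that needs many queries at a location that is affordable to find only with fine levels. By the time a nested algorithm gets there, it can no longer query cheaply.

Fix $\alpha\in(0,1)$. Write $x=(t,x')\in\mathbb R\times\mathbb R^{m}$, and put

$$f_0(x)=(1+|x|^2)^{(1-\alpha)/2}.$$

For a large integer $X$, let $\nu=X^{-3}$ and $t_i=1+i/X$. Let $\varphi_0=0$, and choose

$$\varphi_1,\dots,\varphi_X\in\{0,\nu,\dots,\lfloor X^{3/2}\rfloor\nu\}\,e,$$

where $e\in\mathbb R^m$ is a fixed unit vector. On $[t_i,t_{i+1}]$, let $\varphi(t)$ pass from $\varphi_i$ to $\varphi_{i+1}$ along a fixed, rescaled, smooth monotone step that is constant near both ends. Extend $\varphi$ by constants outside $[1,2]$. The *tube* is the set where $|x'-\varphi(t)|\le\nu$.

Fix a smooth $D\ge0$ supported in $[-2,3]$, with $D'\ge0$ on $[-2,-1]$ and $D'=2$ on $[-1,2]$. Fix a smooth $\chi$ with $\chi=1$ on $[0,1/2]$, $\chi'<0$ on $(1/2,1)$, and $\chi=0$ on $[1,\infty)$. Define

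$$f(x)=f_0(x)-D(t)\,\chi\big(|x'-\varphi(t)|/\nu\big).$$

Then $f=f_0$ for $|x|\ge4$, and the derivatives of $f-f_0$ up to order $r$ are $O(\nu^{-r})$. Constants in this section may depend on $\alpha$.

**Lemma 4.1.** *For large $X$, we have $|\nabla f|\gtrsim\nu$ on $\{|x|\le4\}$, except possibly in the part of the tube with $t\ge2$.*

*Proof.* On this ball, $\nabla f_0(x)=\lambda(x)x$ with $\lambda\asymp1$, and $|\nabla f_0|\le1$. For $t\le-1$, we have $\partial_tf\le-\lambda$. For $t\ge2$ outside the tube, we have $\partial_tf\ge2\lambda$.

Let $|t|\le1$, so that $\varphi=0$. If $|x'|\le\nu/2$, then $\partial_tf\le-1$. Otherwise the derivative of $f$ in the direction $x'/|x'|$ is at least $\lambda\nu/2$.

Let $1\le t\le2$, and put $Z=(1,\varphi'(t))$. Since $|\varphi'|\lesssim X^{-1/2}$, we have $c_1\le\partial_Zf_0\le3/2$ for some $c_1>0$. Moreover $\partial_Zf=\partial_Zf_0-2\chi$. This is bounded away from zero unless $c_1/4\le\chi\le7/8$. In that range $|\chi'|\gtrsim1$, and $D\ge4$ gives $|\nabla_{x'}f|\gtrsim1/\nu$. ∎

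**Theorem 4.2.** *Let $n,r\ge2$ be integers and $p>0$.*

*(i) If $p>n/(r-1)$, then $W_{\rm nest}(\varepsilon)\asymp\varepsilon^{-p}$.*

*(ii) If $p<n/(r-1)$, then $W_{\rm nest}(\varepsilon)\gtrsim\varepsilon^{-p-\eta_0}$ for some $\eta_0=\eta_0(n,r,p)>0$. This holds even if only the first condition in (1) is required.*

*Proof.* (i) Here $q>n$ and $\omega=1$. Choose $\eta$ in Section 2 with $(1+\eta)n<q$. Assemble $M$ on all of $U$, making the queries in order of level. This costs $\lesssim\sum_l2^{pl}d_l^{-n}\lesssim\varepsilon^{-p}$. By Lemma 2.1, a global minimizer of $M$ is a $C\varepsilon$-solution, and we rescale $\varepsilon$. The lower bound was shown in the proof of Theorem 3.4.

(ii) Take $\pi=0$. Choose $\alpha$ so small that $\zeta=r-1+(r+1)\alpha$ satisfies $p\zeta<n$. In this proof, let

$$\delta_l=(C_3\varepsilon2^l)^{1/\zeta},\qquad X=\lfloor\delta_0^{-\alpha/3}\rfloor,$$

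so that $\nu\ge\delta_0^\alpha$. For $a\in[1/4,3/4]^n$ and $l\ge1$, define

$$j(u)=C_2\,\varepsilon\,\delta_0^{1-\alpha}f\Big(\frac{u-a}{\delta_0}\Big),\qquad j_l(u)=\chi\Big(\frac{|u-a|}{8\delta_l}\Big)\,j(u).$$

For $|u-a|\ge4\delta_0$, the function $j$ decreases towards $a$ at a rate $\gtrsim C_2\varepsilon$. Inside this ball, Lemma 4.1 applies. For large $C_2$, all $\varepsilon$-stationary points therefore correspond to points of the tube with $t\ge2$.

We have $\|j\|_r\lesssim C_2\varepsilon\delta_0^{1-\alpha-r}\nu^{-r}\le C_2\varepsilon\delta_0^{-\zeta}$. The difference $j-j_l$ vanishes on $U$ if $\delta_l>\sqrt n$. Otherwise it is supported in $|u-a|\ge4\delta_l$, where $f=f_0$, and

$$\|j-j_l\|_r\lesssim C_2\varepsilon\delta_l^{1-\alpha-r}\lesssim C_2\varepsilon\delta_l^{-\zeta}.$$

Thus (2) holds with $c=1$ if $C_3$ is large.

Consider a correct nested algorithm with work at most $H\varepsilon^{-p}$, where $H\ge1$. Put $\delta_*=c_2H^{-1/(n-p\zeta)}$. Run the algorithm on the zero hierarchy, and consider its initial queries, those with $\delta_l\le\delta_*$. The balls of radius $8\delta_l$ around them have total volume

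$$\lesssim\delta_*^{\,n-p\zeta}\sum\delta_l^{p\zeta}\lesssim\delta_*^{\,n-p\zeta}H=c_2^{\,n-p\zeta}.$$

For small $c_2$, we can fix $a\in[1/4,3/4]^n$ outside all these closed balls. For this $a$ and every $\varphi$, the initial queries receive zero answers.

Because the algorithm is nested, all later queries have $\delta_l>\delta_*$. Their number is at most $CH\delta_*^{-p\zeta}\le C'H^{n/(n-p\zeta)}$. Suppose that this bound is at most $X-2$, and count the output as a last query.

We use the standard chain argument, cf. [4]. Choose the $\varphi_i$ independently and uniformly. Let $E_i$ be the event that the $i$-th later query corresponds to a point of the tube with $t>t_i$.

If none of $E_1,\dots,E_{i-1}$ occurs, the position of this query is determined by $\varphi_1,\dots,\varphi_{i-1}$. For $t>t_i$, the point $\varphi(t)$ is a convex combination of at most two $\varphi_{i'}$ with $i'\ge i$, one of which has weight at least $1/2$. Hence $E_i$ is the first of these events to occur with probability at most $5X^{-3/2}$.

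For large $X$, there is thus a $\varphi$ for which no $E_i$ occurs. The output is then not $\varepsilon$-stationary, a contradiction. We conclude that $H^{n/(n-p\zeta)}\gtrsim X$. This proves (ii) with $\eta_0=\alpha(n-p\zeta)/(3n\zeta)$. ∎

## 5. An Application to Shape Optimization

In [6], the design parameters move the vertices of a reference mesh. After transformation to the reference domain and subtraction of the Dirichlet data, linear elasticity takes the form

$$a_u(y,v)=f_u(v)\qquad\forall v\in Y$$

in a fixed Hilbert space $Y$. The compliance and the mean displacement are both objectives $J(y,u)$ of degree at most two in $y$. Let $z(u)$ be the adjoint state, defined by $a_u(v,z)=\partial_yJ(y(u),u)v$ for all $v\in Y$. Let $y_l(u)$ be the Galerkin solution in a finite-dimensional space $Y_l\subset Y$ that does not depend on $u$.

**Proposition 5.1.** *Let $a_u$ be bounded and uniformly coercive. Let $a_u$, $f_u$ and the coefficients of $J$ be $C^r$ in $u$. Suppose that, uniformly on $U$,*

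$$\operatorname{dist}(\partial_u^\alpha y,Y_l)+\operatorname{dist}(\partial_u^\alpha z,Y_l)=O(2^{-l/2})\qquad\text{for all multi-indices }|\alpha|\le r.$$

*Then $j_l(u)=J(y_l(u),u)$ satisfies (2) for some $c$.*

*Proof.* Let $e=y-y_l$. Differentiating $a_u(e,v)=0$ for $v\in Y_l$ bounds $|a_u(\partial^\alpha e,v)|$ by a constant times $\|v\|\sum_{\alpha'<\alpha}\|\partial^{\alpha'}e\|$. Since $\partial^\alpha y_l\in Y_l$, Céa's argument and induction give $\|\partial^\alpha e\|=O(2^{-l/2})$.

Let $Q_u$ be the quadratic part of $J$, and let $\Pi_l$ be the orthogonal projection onto $Y_l$. Then

$$j-j_l=a_u(e,z-\Pi_lz)-Q_u(e,e),$$

and the product rule gives the claim. ∎

If these approximation errors decay like $(\dim Y_l)^{-s}$ and the solver has linear cost, then $p=1/(2s)$. Linear elements in three dimensions at their full rate give $p=3/2$. Table 1 shows the consequences for $r=2$, the smoothness assumed in [6].

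**Table 1.** Exponent of $1/\varepsilon$ in the worst-case work, measured in accurate simulations, for $r=2$ and $p=3/2$.

| $n$ | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|
| Cut and flow [2] on one fine mesh | 1 | 1.20 | 1.33 | 1.43 | 1.64 | 1.81 |
| Optimal exponent $\kappa$ | 0 | 0 | 0.15 | 0.26 | 0.52 | 0.74 |

For $n=2,3,4$ in this setting, every deterministic nested iteration is polynomially more expensive than Algorithm 1 in the worst case. A particular family of designs may of course be smoother. If (2) holds for some $r>\max\{m/p,\,1+1/p\}$, the work of a bounded number of accurate simulations suffices, with a bound that depends on $n$, $r$, $p$ and $c$.

## 6. Conclusions and Outlook

For $p>1/(r-1)$, we determined the deterministic work exponent for finding a stationary design that is essentially no worse than the starting design. The bounds match up to constants, except for a logarithmic gap at $rp=n-1$. For $rp<n-1$, the exponent balances two costs: searching a cross-section, mostly on coarse meshes, and following a long descent path, where an intermediate mesh dominates. We also located the threshold $p=n/(r-1)$ for nested iteration to cost only a bounded number of simulations.

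Algorithm 1 is designed to establish the exponent. It solves surrogate subproblems exactly, and its constants grow quickly with $n$, so a practical version would need further work.

The lower bound in Section 3 uses both determinism and the second condition in (1). We do not know the exponent when either restriction is dropped. The results of [11] for exact evaluations suggest that randomization lowers it. The exact exponent of nested iteration below its threshold is also open.
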